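\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\prox}{\operatorname{prox}_U}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Linear Convergence of the Proximal Policy Gradient Method for Nonlinear Dynamics with Controlled Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

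\begin{document}
\maketitle

\begin{abstract}
We prove that the proximal policy gradient method, run on control processes with a constant step, converges linearly to the optimal control when the drift and the diffusion are nonlinear in both the state and the control. The noise may be degenerate, and the running cost is assumed sufficiently convex in the control. This extends the theorem of Davey and Zheng for linear dynamics to the case they left open, in which the objective need not be semiconvex and its gradient need not be locally Lipschitz. For smooth, uniformly elliptic problems with a compact control set we dispense with convexity. There the method converges linearly from every initial control if and only if the Hamiltonian of the Bellman equation satisfies a finite dimensional error bound. We verify this bound for problems with arbitrarily weak convexity in the control and none in the state.
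\end{abstract}

\section{Introduction}

Gradient methods offer a way to solve continuous time stochastic control problems whose dimension rules out a grid for the Hamilton-Jacobi-Bellman (HJB) equation. The proximal policy gradient method (PPGM) is among the simplest. Each iteration solves the state equation and a linear adjoint backward stochastic differential equation (BSDE), moves the control against the gradient of the Hamiltonian, and projects onto the constraint set. If the control enters the diffusion, this gradient contains the martingale integrand $Z$ of the BSDE, which is in general unbounded.

For linear quadratic problems, convergence of policy gradient methods is known in discrete time \citep{fazel} and in continuous time \citep{giegrich}. \citet{rsz} prove that a feedback form of the PPGM converges linearly to a stationary point for nonlinear dynamics with uncontrolled diffusion, for instance when the running cost is sufficiently convex in the control. The work closest to ours is \citet[Theorem 2.4]{dz}. It allows control in the diffusion and gives linear convergence to a stationary point when the state equation is linear and the running or terminal cost is $\mu$-strongly convex with $\mu$ large. Its proof uses the adjoint of the linear map from controls to states, and nonlinear coefficients are left as an open question.

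The same obstacle appears for other methods based on the adjoint BSDE. \citet{kss} and \citet{ss} study modified successive approximations and obtain rates under convexity assumptions. \citet{kssz} prove a geometric rate for regularised mirror descent when the Hamiltonian is jointly convex and the diffusion is affine in the control. In their Remark 2.9 they ask for conditions under which gradient descent converges when the diffusion depends nonlinearly on the control.

Our aim is to give such conditions for the PPGM. The difficulty is that the second variation of the cost contains $Z$ multiplied by the second derivative of the diffusion in the control. As a result, no value of $\mu$ need make the cost convex or the update a contraction, even near the optimum (Example \ref{ex_rough}). We get round this in two ways. First, we compare each iterate with the limit only, so that a pointwise bound on $Z$ is needed for a single control. We construct that control from a truncated problem. Second, when there is no convexity to use, we give up descent at each step. We show that during a block of order $1/\tau$ steps, where $\tau$ is the step size, all the processes $Z$ are bounded outside one small set, and we prove approximate descent for controls modified on that set.

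We now compare our setting with three papers that allow nonlinearly controlled diffusion. \citet{zl} analyse a gradient flow of feedback controls under a priori regularity assumptions. \citet{ydt} obtain rates for an entropy regularised feedback method. They assume uniform ellipticity, a small effect of the control on the diffusion, a large discount factor and a small terminal reward. \citet{jl} minimise a Hamiltonian corrected by the second order adjoint, with an adaptive step, and show that the cost decreases and the gap in the maximum principle vanishes. We use the first order adjoint and a constant step, and obtain a linear rate towards the global optimum.

Several of our tools are known. The bound on $Z$ by the Lipschitz constant of a decoupling field comes from the theory of forward-backward equations \citep{mwzz,fi}, and the comparison of the adjoint with the solution of a partial differential equation goes back to \citet{mpy}. Bounded mean oscillation estimates for the adjoint are used in \citet{kss,kssz}. Error bounds are a classical route to linear rates for functions with Lipschitz gradient \citep{lt}. In discrete time, \citet{br} deduce global guarantees for policy gradient from properties of the one step Bellman objective.

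The paper makes two contributions. Theorem \ref{thm_main} removes the linearity of the dynamics from the theorem of \citet{dz} when the convexity lies in the running cost. When it lies in the terminal cost, the theorem allows small nonlinearities, and we show that this restriction cannot be dropped. Theorem \ref{thm_iff} replaces the requirement that $\mu$ be large by a necessary and sufficient condition, for uniformly elliptic problems with a compact control set.

Section \ref{sec_problem} sets up the problem and states the results. Section \ref{sec_examples} gives examples and Section \ref{sec_conc} concludes. The theorems are proved in the Appendix.

\subsection{Notation}

We write $|\cdot|$ and a dot for the Euclidean norm and inner product of vectors and matrices. The space $\HH^2$ consists of progressively measurable processes with $\|u\|^2=\E\int|u_s|^2ds<\infty$, the integral being over the time interval under consideration. Its inner product is $\langle\cdot,\cdot\rangle$. We set $\|X\|_\s^2=\E\sup_s|X_s|^2$, $\|\xi\|_2^2=\E|\xi|^2$ and $\E_t=\E[\,\cdot\mid\F_t]$. A state and an action are written $z=(x,a)$, and $\nabla$ is the derivative in $z$, or in $x$ for functions that do not depend on $a$. Finally, $C^{1+\alpha/2,2+\alpha}$ is the usual parabolic H\"older space on $[0,T]\times\R^n$, with finite global norm.

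\section{Problem Formulation and PPGM}\label{sec_problem}

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\F_t)_{t\in[0,T]}$. Let $U\subset\R^m$ be nonempty, closed and convex. After a translation we may suppose that $0\in U$. The admissible set $\U$ consists of the $U$-valued processes in $\HH^2$. For $u\in\U$ the state solves
\begin{equation}\label{state}
dX_s=b_s(X_s,u_s)ds+\sigma_s(X_s,u_s)dW_s,\qquad X_0=x_0\in\R^n,
\end{equation}
and we minimise
\[
J(u)=\E\Big[\int_0^Tf_s(X_s,u_s)ds+g(X_T)\Big].
\]

\begin{assumption}\label{ass_reg}
The functions $b,\sigma,f,g$ are measurable and continuously differentiable in $z$. There are constants $L\ge1$, $L_f$, $L_g$ and $\theta\in\{0,1\}$ such that the following hold for all $t$, with $w(x)=1+\theta|x|$.
\begin{enumerate}
\item For $z,z'\in\R^n\times U$ we have $|b_t(0)|+|\sigma_t(0)|+|\nabla b_t(z)|+|\nabla\sigma_t(z)|\le L$ and
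\begin{equation}\label{curv}
w(x')|\nabla b_t(z)-\nabla b_t(z')|+(1+|\sigma_t(z')|)\,|\nabla\sigma_t(z)-\nabla\sigma_t(z')|\le L|z-z'|.
\end{equation}
\item $\partial_xf_t$ is $L$-Lipschitz in $z$, $\partial_af_t$ is $L$-Lipschitz in $x$ and $L_f$-Lipschitz in $a$, and $\nabla g$ is $L_g$-Lipschitz. Moreover $f_\cdot(0)$ is integrable and $\nabla f_\cdot(0)$ is square integrable.
\item If $\theta=0$, then $|\partial_xf_t|+|\nabla g|\le L$.
\end{enumerate}
\end{assumption}

The choice $\theta=1$ covers linear dynamics with costs of quadratic growth. The choice $\theta=0$ covers all $b,\sigma$ with bounded Lipschitz derivatives and $\sigma$ bounded on $\R^n\times U$, with costs that are Lipschitz in the state. Following \citet{dz}, we distinguish two sources of convexity.

\begin{assumption}\label{ass_convex}
One of the following holds for some $\mu>0$.
\begin{enumerate}
\item Standard case: $f_t(x,\cdot)$ is $\mu$-strongly convex for all $t,x$. We take $L$ so large that
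$L_g+|\nabla g(0)|+\|\partial_xf_\cdot(0)\|+\mu^{-1}\|\partial_af_\cdot(0)\|\le L$.
\item Singular case: $g$ is $\mu$-strongly convex, and we take $L\ge L_f$. There are $\varepsilon\in[0,L]$, $\rho>0$ and linear maps $\bar b_t,\bar\sigma_t$ of $z$, measurable in $t$ and of norm at most $L$, such that:
\begin{enumerate}[i)]
\item $|\nabla b_t-\bar b_t|+|\nabla\sigma_t-\bar\sigma_t|\le\varepsilon$, and \eqref{curv} holds with $\varepsilon$ in place of $L$;
\item for every $u\in\HH^2$, the solution of $d\bar X=\bar b(\bar X,u)ds+\bar\sigma(\bar X,u)dW$, $\bar X_0=0$, satisfies $\|\bar X_T\|_2^2\ge\rho\|u\|^2$.
\end{enumerate}
\end{enumerate}
\end{assumption}

\citet{dz} show, in the proof of their Theorem 2.3, that each of their two singular conditions implies ii). Their singular case therefore corresponds to $\varepsilon=0$.

The Hamiltonian is $H_t(z,y,q)=b_t(z)\cdot y+\sigma_t(z)\cdot q+f_t(z)$ for $y\in\R^n$ and $q\in\R^{n\times d}$. The adjoint $(Y,Z)$ and the gradient $F(u)\in\HH^2$ of a control $u$ are given by
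\begin{equation}\label{adjoint}
dY_s=-\partial_xH_s(X_s,u_s,Y_s,Z_s)ds+Z_sdW_s,\quad Y_T=\nabla g(X_T),\qquad F(u)=\partial_aH(X,u,Y,Z).
\end{equation}
Let $\prox$ be the projection onto $U$. It is $1$-Lipschitz, and for $a\in U$, $p\in\R^m$ and $\tau>0$ it satisfies \citep[Section 2]{cm}
\begin{gather}
(p-\prox(p))\cdot(a-\prox(p))\le0,\label{proj1}\\
\min(1,\tau)|a-\prox(a-p)|\le|a-\prox(a-\tau p)|\le\max(1,\tau)|a-\prox(a-p)|.\label{proj2}
\end{gather}

\begin{definition}[Proximal policy gradient method]
Given $u^0\in\U$ and $\tau>0$, the PPGM iterates $u^k\in\U$ are defined by
\begin{equation}\label{ppgm}
u^{k+1}_t=\prox\big(u^k_t-\tau F(u^k)_t\big).
\end{equation}
A control $u$ is stationary if it is a fixed point of \eqref{ppgm}. Equivalently, $F(u)\cdot(a-u)\ge0$ for all $a\in U$, $dt\otimes d\p$-a.e.
\end{definition}

\begin{remark}\label{rem_feedback}
The recursion \eqref{ppgm} is equation (9) of \citet{dz}, on which their convergence proof is based. They obtain it from an update of feedback maps, but the two schemes differ. Take $dX=u\,dt$, $x_0=0$, $U=\R$, $f=\mu a^2/2$, $g=0$ and $c=1-\tau\mu\in(0,1)$. The feedback $1+l(x-t)$ generates the control $1$, which \eqref{ppgm} maps to $c$. The updated feedback $c(1+l(x-t))$ generates the control $1-(1-c)e^{clt}$, whose norm is unbounded as $l\to\infty$. An estimate such as \eqref{rate} below is thus false for the feedback scheme. All our results concern \eqref{ppgm}.
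\end{remark}

The next theorem provides the one control for which we need pointwise bounds on the adjoint.

\begin{theorem}\label{thm_bound}
Let Assumptions \ref{ass_reg} and \ref{ass_convex} hold. There is $\mu_0$, depending only on $L,T,n,m,d$ and, in the singular case, $\rho$, with the following property. Suppose that $\mu\ge\mu_0$. In the singular case suppose also that $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on the same quantities and on $\mu,f,g$. Then there are a stationary control $u^*$ and a constant $C$ such that
\[
|Y^*_t|\le Cw(X^*_t),\qquad|Z^*_t|\le C|\sigma_t(X^*_t,u^*_t)|,\qquad dt\otimes d\p\text{-a.e.}
\]
\end{theorem}

Our first main result follows by comparing each iterate with $u^*$.

\begin{theorem}\label{thm_main}
The constants $\mu_0,\varepsilon_0$ in Theorem \ref{thm_bound} can be chosen so that $u^*$ is the unique optimal control and the unique stationary control, and for every $u^0\in\U$ and $k\ge0$,
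\begin{equation}\label{rate}
\|u^k-u^*\|\le\hat c^{\,k}\|u^0-u^*\|.
\end{equation}
In the standard case this holds for all $\tau\le1/L_f$, with $\hat c=1-\tau\mu/2$. In the singular case it holds for all sufficiently small $\tau$, with $\hat c=1-\tau\mu\rho/4$.
\end{theorem}

We next ask what is needed when $\mu$ is not large, or when there is no convexity at all.

\begin{assumption}\label{ass_ell}
The set $U$ is compact. The functions $b,\sigma,f,g$ are four times continuously differentiable in all variables. On $[0,T]\times\R^n\times U$ they are bounded together with these derivatives, and $\sigma\sigma^\top$ is uniformly positive definite.
\end{assumption}

After a cut-off in $a$, this implies Assumption \ref{ass_reg} with $\theta=0$. Let $\A^a=b_t(x,a)\cdot\nabla+\frac12\operatorname{tr}(\sigma\sigma^\top_t(x,a)\nabla^2)$. Under Assumption \ref{ass_ell} the HJB equation
\[
\partial_tv+\min_{a\in U}\{\A^av+f_t(x,a)\}=0,\qquad v(T,\cdot)=g,
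\]
has a solution $v\in C^{1+\alpha/2,2+\alpha}$ for some $\alpha\in(0,1)$ \citep[Section 6.4]{krylov}. Define
\[
G_t(x,a)=\partial_tv+\A^av+f_t(x,a)\ge0,\qquad r_t(x,a)=\big|a-\prox(a-\partial_aG_t(x,a))\big|.
\]
Thus $r$ is the projected gradient residual of the minimisation in the HJB equation.

\begin{theorem}\label{thm_iff}
Let Assumption \ref{ass_ell} hold and fix $x_0$. The following are equivalent.
\begin{enumerate}[(i)]
\item There are an optimal control $u^*$ and constants $C,c,\tau_0>0$ such that for all $\tau\le\tau_0$, $u^0\in\U$ and $k\ge0$,
\[
\|u^k-u^*\|\le Ce^{-c\tau k}\|u^0-u^*\|.
\]
\item There are an optimal control $u^*$, a step $\tau>0$ and an integer $N$ such that $\|u^N-u^*\|\le\frac12\|u^0-u^*\|$ for all $u^0\in\U$.
\item There are a constant $\kappa$ and a map $\phi\colon(0,T)\times\R^n\to U$ such that
\begin{equation}\label{eb}
|a-\phi_t(x)|\le\kappa\,r_t(x,a)\qquad\text{for all }(t,x,a)\in(0,T)\times\R^n\times U.
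\end{equation}
\end{enumerate}
In that case $u^*_t=\phi_t(X^*_t)$.
\end{theorem}

\begin{remark}
Condition \eqref{eb} does not involve $x_0$, so global linear convergence for one initial state implies it for all of them. The condition can often be checked without knowing $v$, as in Examples \ref{ex_affine} and \ref{ex_linear}.
\end{remark}

\section{Examples}\label{sec_examples}

\subsection{Problems with Strong Convexity}

\begin{example}[Large $\mu$ gives neither convexity nor smoothness]\label{ex_rough}
Let $n=m=2$, $d=1$, $U=\R^2$, $x_0=0$ and $u=(p,q)$, with
\[
dX^{(1)}=(1-\cos p)\,dW,\qquad dX^{(2)}=q\,dt,\qquad f=\tfrac\mu2|a|^2,\qquad g=x^{(1)}x^{(2)}.
\]
Theorem \ref{thm_main} applies for large $\mu$, and $u^*=0$ because $F(0)=0$. For $\eta>0$ put $\zeta=\eta W\ind_{[0,T/2]}$ and $q=\frac2T\ind_{(T/2,T]}\int_0^{T/2}\zeta\,dW$. By the It\^o isometry,
\[
J(p,q)=\tfrac\mu2(\|p\|^2+\|q\|^2)+\E\int_0^T\zeta_t(1-\cos p_t)dt.
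\]
The second derivative of $J$ at $(0,q)$ in a bounded direction $(p,0)$ is $\E\int(\mu+\zeta)p^2dt$. The process $\zeta$ is unbounded above and below, while $\|q\|\to0$ as $\eta\to0$. So on no neighbourhood of $u^*$ is $J$ semiconvex or $F$ Lipschitz.
\end{example}

\begin{example}[The singular case needs small $\varepsilon$]
Let $n=m=d=1$, $U=\R$, $f=0$, $g=\mu x^2/2$ and $dX=b_t(X)dt+u\,dW$. Choose $b$ smooth with compact support in $(T/2,T)\times\R$, such that its flow map $\Phi$ from $T/2$ to $T$ satisfies $(|\Phi|^2)''(x_0)<0$. The singular case holds with $\bar b=0$, $\bar\sigma(z)=a$, $\rho=1$ and some $\varepsilon$. For $u=0$ the state is deterministic, so $F(0)=Z=0$. But $J(\ind_{[0,h]})=\frac\mu2\E|\Phi(x_0+W_h)|^2<J(0)$ for small $h$. For every $\mu$, the PPGM started at $0$ stays at a control that is not optimal.
\end{example}

\subsection{Problems with Weak Convexity}

We use a standard error bound. Let $h$ be $\gamma$-strongly convex on $U$, with $\Lambda$-Lipschitz gradient and minimiser $a^*$, and let $p=a-\prox(a-\nabla h(a))$ for $a\in U$. Adding \eqref{proj1} to the optimality condition at $a^*$ gives $(\nabla h(a)-\nabla h(a^*)-p)\cdot(a-a^*-p)\le0$. Hence
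\begin{equation}\label{classical}
\gamma|a-a^*|\le(1+\Lambda)|p|.
\end{equation}

\begin{example}[Affine covariance]\label{ex_affine}
Let Assumption \ref{ass_ell} hold, let $b$ and $\sigma\sigma^\top$ be affine in $a\in U$, and let $f$ be $\mu$-strongly convex in $a$. Then $G$ is $\mu$-strongly convex in $a$, and \eqref{classical} gives \eqref{eb}. The PPGM converges linearly for every $\mu>0$ and every horizon, with no convexity in $x$. This includes control of the variance, $\sigma=\sqrt a$.
\end{example}

\begin{example}[Linear dynamics with a non-convex Hamiltonian]\label{ex_linear}
Let $n=m=d=1$, $U=[a_1,a_2]\subset(0,\infty)$ and $dX=u\,dW$. Let $f=f^1_t(x)+\frac\mu2(a-\bar a)^2$ with $\bar a>0$, where $f^1$ and $g$ are as in Assumption \ref{ass_ell} and otherwise arbitrary. \citet{dz} cover this problem for large $\mu$. Here
\[
\partial_aG=a\,h'(a),\qquad h(a)=(\partial_{xx}v+\mu)a-\mu\bar a\log a,\qquad h''(a)=\mu\bar a/a^2.
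\]
Inequality \eqref{classical} for $h$ and \eqref{proj2} with $\tau=a$ give \eqref{eb}. So the PPGM converges linearly to the optimal control for every $\mu>0$, although $G$ is strictly concave in $a$ wherever $\partial_{xx}v<-\mu$.
\end{example}

\section{Conclusion}\label{sec_conc}

We have shown that linear convergence of the PPGM does not depend on linearity of the state equation. Sufficient convexity of the running cost is enough, even for degenerate noise, because $Z$ has to be bounded only along the optimal control. For uniformly elliptic problems with a compact control set, global linear convergence is equivalent to an error bound for the minimisation in the HJB equation. We have not obtained such a characterisation for degenerate noise, where the value function need not be smooth. Nor do our results cover the feedback scheme of Remark \ref{rem_feedback}, or the errors caused by solving the BSDE numerically.

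\appendix
\section{Proofs}

We also consider \eqref{state} and \eqref{adjoint} on $[t,T]$, with a square integrable $\F_t$-measurable initial state $\xi$ and cost $J^{t,\xi}$. Given data $(\xi,u)$ and $(\xi',u')$, we write $\delta X=X-X'$, $\delta z=(\delta X,\delta u)$, and so on. Generic constants may change from line to line. Until the end of the proof of Theorem \ref{thm_main}, $K$ depends only on $L,T,n,m,d$, while $K'\ge1$ may also depend on $\mu,\rho,f,g$.

We use two standard estimates \citep[Sections 3.2 and 4.2]{zhang}. The first is
\begin{equation}\label{sde}
\|\delta X\|_\s\le K(\|\delta\xi\|_2+\|\delta u\|).
\end{equation}
For the second, let $dP=-\chi\,ds+Q\,dW$ with $\|P\|_\s+\|Q\|<\infty$ and $|\chi|\le K(|P|+|Q|)+h$, where $h\ge0$. Then
\begin{equation}\label{bsde}
\|P\|_\s+\|Q\|\le K\Big(\|P_T\|_2+\Big\|\int_t^Th_sds\Big\|_2\Big).
\end{equation}

\begin{lemma}\label{lem_exp}
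Write $\RR\varphi=\varphi(X,u)-\varphi(X',u')-\nabla\varphi(X',u')\delta z$, evaluated at time $T$ when $\varphi=g$. Under Assumption \ref{ass_reg},
\begin{equation}\label{expansion}
J^{t,\xi}(u)-J^{t,\xi'}(u')=\E[Y'_t\cdot\delta\xi]+\langle F',\delta u\rangle+\E\Big[\RR g+\int_t^T(\RR f+Y'\cdot\RR b+Z'\cdot\RR\sigma)ds\Big].
\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $Y'\cdot\delta X$. The stochastic integrals are martingales, because $\|Y'\|_\s$, $\|\delta X\|_\s$, $\|Z'\|$ and $\|\delta\sigma\|$ are finite. Thus
\[
\E[\nabla g(X'_T)\cdot\delta X_T]=\E[Y'_t\cdot\delta\xi]+\E\int_t^T\big(Y'\cdot\delta b+Z'\cdot\delta\sigma-\delta X\cdot\partial_xH(X',u',Y',Z')\big)ds.
\]
Add $\E[\RR g+\int_t^T\delta f\,ds]$ to both sides and use the definition of $H$.
\end{proof}

We now introduce the truncated problem. In the standard case set $\bar b=0$, $\bar\sigma=0$ and $\varepsilon=L$. In both cases the gradient of $H$ in $z$ is
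\[
\nabla H_s=\nabla f_s(z)+\bar b_s^\top y+\bar\sigma_s^\top q+\NN_s(z,y,q),\qquad\NN_s=(\nabla b_s(z)-\bar b_s)^\top y+(\nabla\sigma_s(z)-\bar\sigma_s)^\top q.
\]
Let $R_s=R_Te^{\beta(T-s)}$, where $R_T\ge1$ and $\beta\ge0$ will be chosen later. The constants $K,K'$ do not depend on $R_T$ or $\beta$, nor on $\varepsilon$ in the singular case. Define $\tilde\NN_s(z,y,q)$ by first projecting $y$ and $q$ onto the balls
\begin{equation}\label{balls}
|y|\le R_sw(x),\qquad|q|\le R_s(1+|\sigma_s(z)|),
\end{equation}
and then applying $\NN_s$. The \emph{truncated system} is \eqref{state} and \eqref{adjoint} with $\tilde\NN$ in place of $\NN$, both in the driver and in $F$. Since $|\tilde\NN|\le L(|y|+|q|)$, estimate \eqref{bsde} shows that its solutions satisfy
\begin{equation}\label{growth}
\|Y\|_\s+\|Z\|\le K\big(\|\nabla g(X_T)\|_2+\|\partial_xf(X,u)\|\big).
\end{equation}

\begin{lemma}\label{lem_comp}
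Let Assumptions \ref{ass_reg} and \ref{ass_convex} hold. Consider either two solutions of the truncated system, or two solutions of the original system of which the primed one satisfies \eqref{balls} a.e. Then
\begin{gather}
\|\delta Y\|_\s+\|\delta Z\|\le K\big((1+L_g)\|\delta X\|_\s+\|\delta u\|+\varepsilon\|R\,\delta X\|+\varepsilon\|R\,\delta u\|\big),\label{comp1}\\
\big\|\delta F-\big(\partial_af(X',u)-\partial_af(X',u')\big)\big\|\le K(1+L_g+\varepsilon R_0)(\|\delta\xi\|_2+\|\delta u\|).\label{comp2}
\end{gather}
Moreover, there are $K,K'$ such that if
\begin{equation}\label{small}
\mu\ge KR_0\ \text{ (standard case)},\qquad\mu\rho\ge K\ \text{ and }\ K'\varepsilon R_0\le1\ \text{ (singular case)},
\end{equation}
then, with $\lambda=\mu/2$ and $\lambda=\mu\rho/2$ respectively,
\begin{equation}\label{mono}
\langle\delta F,\delta u\rangle\ge\lambda\|\delta u\|^2\qquad\text{whenever }\xi=\xi'.
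\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\NN(z,y,q)-\NN(z',y',q')=\NN(z,y-y',q-q')+(\nabla b(z)-\nabla b(z'))^\top y'+(\nabla\sigma(z)-\nabla\sigma(z'))^\top q'.
\]
If $(z',y',q')$ satisfies \eqref{balls}, then \eqref{curv} gives
\begin{equation}\label{lipN}
|\NN_s(z,y,q)-\NN_s(z',y',q')|\le K\varepsilon\big(|y-y'|+|q-q'|+R_s|z-z'|\big).
\end{equation}
Projection onto a centred ball is $1$-Lipschitz in the point and in the radius, and the radii in \eqref{balls} are $LR_s$-Lipschitz in $z$. So $\tilde\NN$ satisfies \eqref{lipN} at all arguments. In either situation of the lemma we write $\delta\NN$ for the resulting difference. Now \eqref{comp1} follows from \eqref{bsde} and \eqref{lipN}, and \eqref{comp2} follows from \eqref{sde}, \eqref{comp1} and \eqref{lipN}.

Let $\xi=\xi'$. In the standard case \eqref{comp2} gives $\langle\delta F,\delta u\rangle\ge(\mu-KR_0)\|\delta u\|^2$, which proves \eqref{mono}.

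In the singular case let $\bar X$ solve the linear equation of Assumption \ref{ass_convex} with control $\delta u\ind_{[t,T]}$. The process $\delta X-\bar X$ solves a linear equation with source terms bounded by $\varepsilon|\delta z|$. Hence
\begin{equation}\label{coercive}
\|\delta X-\bar X\|_\s\le K\varepsilon\|\delta u\|,\qquad\|\delta X_T\|_2^2\ge(\rho-K\varepsilon)\|\delta u\|^2.
\end{equation}
It\^o's formula for $\bar X\cdot\delta Y$, which is the duality used by \citet{dz}, gives
\[
\langle\delta F,\delta u\rangle=\E\big[\bar X_T\cdot(\nabla g(X_T)-\nabla g(X'_T))\big]+\big\langle(\bar X,\delta u),\delta\nabla f\big\rangle+\big\langle(\bar X,\delta u),\delta\NN\big\rangle.
\]
By \eqref{coercive} and strong convexity, the first term is at least $(\mu\rho-K'\varepsilon)\|\delta u\|^2$. The second is at least $-K\|\delta u\|^2$. If $\varepsilon R_0\le1$, the third is at least $-K'\varepsilon R_0\|\delta u\|^2$, by \eqref{lipN} and \eqref{comp1}. This proves \eqref{mono}.
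\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_bound}]
\textbf{Step 1: the truncated problem.} Assume \eqref{small}, and let $\tilde F^{t,\xi}$ be the gradient of the truncated system. By Lemma \ref{lem_comp} it is Lipschitz and strongly monotone in $u$. So $u\mapsto\prox(u-\tau\tilde F^{t,\xi}(u))$ is a contraction for small $\tau$, and the truncated system has a unique stationary control $u^{t,\xi}$. The stationarity inequalities, together with \eqref{mono} and \eqref{comp2}, give
\begin{equation}\label{ustab}
\lambda\|u^{t,\xi}-u^{t,\xi'}\|\le K(1+L_g+\varepsilon R_0)\|\xi-\xi'\|_2,\qquad\lambda\|u^{t,0}\|\le\|\tilde F^{t,0}(0)\|.
\end{equation}

Let $Y^{t,\xi}$ be the adjoint of $u^{t,\xi}$. For $\xi=x\in\R^n$, the contraction preserves adaptedness to the increments of $W$ after time $t$. Therefore $\psi(t,x)=Y^{t,x}_t$ is deterministic. The identity $Y^{t,\xi}_t=\psi(t,\xi)$ holds for simple $\xi$ by pasting and uniqueness, and for general $\xi$ by \eqref{ustab} and \eqref{comp1}. Put $u^*=u^{0,x_0}$. Stationarity is a pointwise condition, so the restriction of $u^*$ to $[t,T]$ is $u^{t,X^*_t}$. Thus $Y^*_t=\psi(t,X^*_t)$ a.s. for every $t$.

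\textbf{Step 2: choice of the radii.} We choose the parameters so that
\begin{equation}\label{field}
|\psi(t,x)|\le R_tw(x),\qquad|\psi(t,x)-\psi(t,x')|\le R_t|x-x'|.
\end{equation}
In the standard case suppose also that $\mu\ge R_0^2$ and $\beta>0$. By \eqref{growth} we have $\|\tilde F^{t,0}(0)\|\le K\mu$. So \eqref{ustab} gives
\[
\|u^{t,x}-u^{t,x'}\|\le KR_0^{-1}|x-x'|,\qquad\|u^{t,x}\|\le K(1+|x|).
\]
Now \eqref{growth} yields $|\psi(t,x)|\le Kw(x)$. When $\theta=0$ this uses the bounds on $\partial_xf$ and $\nabla g$. Since $\|R\,\delta X\|\le R_t\beta^{-1/2}\|\delta X\|_\s$ on $[t,T]$, estimate \eqref{comp1} yields
\[
|\psi(t,x)-\psi(t,x')|\le K(1+R_t\beta^{-1/2})|x-x'|.
\]
With $K\ge1$ valid in both bounds, take $R_T=2K$ and $\beta=4K^2$. Then take $\mu_0\ge R_0^2$ so large that \eqref{small} holds. This gives \eqref{field}.

In the singular case $\theta=1$, because $\nabla g$ is unbounded. Take $\beta=0$. Under \eqref{small} we have $\varepsilon R_0\le1$, so \eqref{ustab}, \eqref{growth} and \eqref{comp1} give \eqref{field} with some $K'$ in place of $R_t$. Take $R_T$ equal to this constant, and then choose $\mu_0$ and $\varepsilon_0$ to ensure \eqref{small}.

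\textbf{Step 3: the truncation is inactive.} Let $A\in\F_t$. Since $\psi(t+h,X^*_t)$ is $\F_t$-measurable,
\[
\E\big[\ind_A|Y^*_{t+h}-\E_tY^*_{t+h}|^2\big]\le\E\big[\ind_A|Y^*_{t+h}-\psi(t+h,X^*_t)|^2\big]\le R_t^2\,\E\big[\ind_A|X^*_{t+h}-X^*_t|^2\big].
\]
The drifts of $X^*$ and $Y^*$ lie in $\HH^2$, so their integrals over $[t,t+h]$ have second moment $o(h)$. Write $\sigma^*=\sigma(X^*,u^*)$. Almost every $t$ is a Lebesgue point of the $L^1(\Omega)$-valued maps $|Z^*|^2$ and $|\sigma^*|^2$. At such $t$, dividing by $h$ and letting $h\to0$ gives $\E[\ind_A|Z^*_t|^2]\le R_t^2\,\E[\ind_A|\sigma^*_t|^2]$ for all $A\in\F_t$. Hence $|Z^*_t|\le R_t|\sigma^*_t|$ a.s. Together with \eqref{field}, this shows that \eqref{balls} holds a.e. So $(X^*,u^*,Y^*,Z^*)$ solves the original system, and $u^*$ is stationary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
We apply Lemma \ref{lem_comp} to the original system, with $u'=u^*$ and any $u\in\U$. Since $u^*$ is a fixed point,
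\[
\|\prox(u-\tau F(u))-u^*\|\le\|\delta u-\tau\delta F\|.
\]
We also apply \eqref{expansion}. There $\langle F(u^*),\delta u\rangle\ge0$, and by \eqref{curv} and \eqref{balls},
\[
|Y^*\cdot\RR b+Z^*\cdot\RR\sigma|\le\varepsilon R_0|\delta z|^2.
\]

\textbf{Standard case.} For $\tau\le1/L_f$, the Hessian of $a\mapsto\frac12|a|^2-\tau f_t(x,a)$ lies between $0$ and $(1-\tau\mu)I$ almost everywhere. Its gradient is therefore $(1-\tau\mu)$-Lipschitz, and \eqref{comp2} gives
\[
\|\delta u-\tau\delta F\|\le(1-\tau\mu+\tau KR_0)\|\delta u\|.
\]
Moreover $\RR f\ge\frac\mu2|\delta u|^2-K|\delta z|^2$ and $\RR g\ge-K|\delta X_T|^2$, so
\[
J(u)-J(u^*)\ge(\mu/2-KR_0)\|\delta u\|^2.
\]
The constant $R_0$ does not depend on $\mu$. Increasing $\mu_0$ gives \eqref{rate} and shows that $u^*$ is the unique minimiser.

\textbf{Singular case.} By \eqref{mono} and \eqref{comp2},
\[
\|\delta u-\tau\delta F\|^2\le(1-2\tau\lambda+K'\tau^2)\|\delta u\|^2\le(1-\tau\lambda/2)^2\|\delta u\|^2
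\]
for small $\tau$, which gives \eqref{rate}. Also $\RR g\ge\frac\mu2|\delta X_T|^2$ and $\RR f\ge-K|\delta z|^2$. So by \eqref{coercive},
\[
J(u)-J(u^*)\ge(\mu\rho/2-K-K'\varepsilon R_0)\|\delta u\|^2.
\]
The coefficient is positive after increasing $\mu_0$ and decreasing $\varepsilon_0$.

In both cases \eqref{rate} excludes any other fixed point.
\end{proof}

For the rest of the Appendix, Assumption \ref{ass_ell} holds. Now $K$ may depend on all the data, but not on the controls, the initial condition or, unless stated, $\tau$. We begin with the regularity that holds between two arbitrary controls.

\begin{lemma}\label{lem_bmo}
Every adjoint satisfies $|Y|\le K$. If $\xi=\xi'$, then
\begin{equation}\label{stab}
\|\delta Y\|_\s+\|\delta Z\|\le K\|\delta u\|,\qquad|\delta F|\le K(1+|Z'|)|\delta u|+\Xi,
\end{equation}
for a process $\Xi$ with $\|\Xi\|\le K\|\delta u\|$. For any $\xi,\xi'$,
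\begin{equation}\label{upper}
J^{t,\xi}(u)-J^{t,\xi'}(u')\le\E[Y'_t\cdot\delta\xi]+\langle F',\delta u\rangle+K\|\delta\xi\|_2^2+K\E\int_t^T(1+|Z'|)|\delta u|^2ds.
\end{equation}
\end{lemma}

\begin{proof}
The adjoint equation is linear, with bounded coefficients, source and terminal value. It\^o's formula for $e^{\beta s}|Y_s|^2$ with $\beta$ large gives $|Y_\pi|^2+\E_\pi\int_\pi^T|Z|^2ds\le K$ at every stopping time $\pi$. We deduce that for continuous adapted scalar $\chi$ and for $h\in\HH^2$,
\begin{equation}\label{energy}
\|\chi Z\|\le K\|\chi\|_\s,\qquad\Big\|\int_t^T|Z||h|ds\Big\|_2\le K\|h\|.
\end{equation}
Indeed, with $\pi_l=\inf\{s:\chi_s^2>l\}\wedge T$,
\[
\|\chi Z\|^2\le\int_0^\infty\E\int_{\pi_l}^T|Z|^2ds\,dl\le K\int_0^\infty\p(\sup\chi^2>l)\,dl=K\|\chi\|_\s^2.
\]
For the second bound take $\chi=\int_t^\cdot|Z||h|ds$, stopped when it reaches a level $M$. Then $\|\chi_T\|_2^2\le2\|\chi Z\|\|h\|\le K\|\chi_T\|_2\|h\|$, and we let $M\to\infty$.

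The driver of $\delta Y$ is bounded by $K(|\delta Y|+|\delta Z|)+K(1+|Z'|)|\delta z|$. So \eqref{bsde} and \eqref{energy} give the first part of \eqref{stab}. The second part holds with $\Xi=K((1+|Z'|)|\delta X|+|\delta Y|+|\delta Z|)$, again by \eqref{energy}. Finally, the integrand in \eqref{expansion} is at most $K(1+|Z'|)|\delta z|^2$, and $\E\int|Z'||\delta X|^2ds\le K\|\delta X\|_\s^2$ by \eqref{energy}. This proves \eqref{upper}.
\end{proof}

The next lemma replaces the usual descent argument, which fails because of the factor $|Z'|$ in \eqref{upper}.

\begin{lemma}\label{lem_block}
Let $u^*$ be optimal and stationary. Suppose that $|Z^*|\le K$ a.e. and that
\begin{equation}\label{global}
\|u-u^*\|\le K\|u-\prox(u-F(u))\|\qquad\text{for all }u\in\U.
\end{equation}
Then statement (i) of Theorem \ref{thm_iff} holds.
\end{lemma}

\begin{proof}
Let $\tau\le1$. Put $F^k=F(u^k)$, $F^*=F(u^*)$ and
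\[
e^k=u^k-u^*,\qquad d^k=u^{k+1}-u^k,\qquad\ell_k=\langle F^*,e^k\rangle,\qquad\gamma=\|e^0\|.
\]
Stationarity gives $F^*\cdot e^k\ge0$ a.e. By \eqref{stab} with $u'=u^*$,
\begin{equation}\label{calm}
\|F^k-F^*\|\le K\|e^k\|,\qquad\|e^{k+1}\|\le(1+K\tau)\|e^k\|.
\end{equation}
Taking $a=u^k$ and $a=u^*$ in \eqref{proj1} gives the pointwise inequalities
\begin{equation}\label{two}
|d^k|^2\le-\tau F^k\cdot d^k,\qquad|e^{k+1}|^2+\tau F^k\cdot e^{k+1}\le e^k\cdot e^{k+1}.
\end{equation}

\textbf{Step 1: the length of a block.} By \eqref{calm} and the second inequality in \eqref{two},
\[
\tfrac12\|e^{k+1}\|^2+\tau\ell_{k+1}\le\tfrac12\|e^k\|^2+K\tau\|e^k\|^2.
\]
Summing over $k<\lceil1/\tau\rceil$, we find $1\le j\le\lceil1/\tau\rceil$ with $\ell_j+\|e^j\|^2\le K\gamma^2$.

Fix $S\ge1$, and let $M=\lceil S/\tau\rceil$ and $I=\{j,\dots,j+M-1\}$. Constants $K_S$ may depend on $S$. By \eqref{calm}, $\|e^k\|\le K_S\gamma$ for $k\in I$. The first inequality in \eqref{two} and Young's inequality give
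\[
\frac{\|d^k\|^2}{2\tau}\le\ell_k-\ell_{k+1}+K\tau\|e^k\|^2.
\]
Hence $\sum_I\|d^k\|^2\le K_S\tau\gamma^2$, and $\sum_I\|d^k\|\le K_S\gamma$ by the Cauchy-Schwarz inequality.

\textbf{Step 2: the exceptional set.} By \eqref{stab},
\[
\Big\|\max_{k\in I}|Z^k-Z^*|\Big\|\le\|Z^j-Z^*\|+\sum_{k\in I}\|Z^{k+1}-Z^k\|\le K_S\gamma.
\]
For $\Lambda\ge1$ let $B=\{(t,\omega):\max_I|Z^k-Z^*|>\Lambda\}$. This set is progressively measurable, and
\[
\eta:=\|\ind_B\|\le K_S\gamma/\Lambda.
\]
Define $\hat u^k=u^*\ind_B+u^k\ind_{B^c}\in\U$, with adjoint $(\hat Y^k,\hat Z^k)$, and let $\hat d^k=\hat u^{k+1}-\hat u^k=d^k\ind_{B^c}$. Since $U$ is bounded, $\|\hat u^k-u^k\|\le K\eta$. Since $\hat u^k=u^k$ on $B^c$, estimate \eqref{stab} gives
\[
\|\hat Z^k-Z^k\|+\|(F(\hat u^k)-F^k)\ind_{B^c}\|\le K\eta.
\]

\textbf{Step 3: descent of the modified controls.} For $k\in I$ we have $1+|\hat Z^k|\le K\Lambda+|\hat Z^k-Z^k|$ on $B^c$, and $|\hat d^k|\le K$. So \eqref{upper} and the first inequality in \eqref{two} yield
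\[
J(\hat u^{k+1})-J(\hat u^k)\le-\Big(\frac1\tau-K\Lambda\Big)\|\hat d^k\|^2+K\eta\|\hat d^k\|\le-\frac{\|\hat d^k\|^2}{4\tau}+K\tau\eta^2,
\]
provided $\tau\le\tau_0$, where $\tau_0$ depends only on the data and $\Lambda$. Also, \eqref{upper} with $u'=u^*$ gives $J(\hat u^j)-J(u^*)\le\ell_j+K\|e^j\|^2\le K\gamma^2$. Summing over $I$ and using the optimality of $u^*$, we obtain
\begin{equation}\label{sumd}
\sum_{k\in I}\|\hat d^k\|^2\le K\tau\gamma^2+KM\tau^2\eta^2.
\end{equation}

\textbf{Step 4: conclusion.} The residual $|u^k-\prox(u^k-F^k)|$ is at most $|d^k|/\tau$ on $B^c$ by \eqref{proj2}, and at most the diameter of $U$ on $B$. So \eqref{global} gives $\|e^k\|\le K(\|\hat d^k\|/\tau+\eta)$. By \eqref{sumd},
\[
\min_{k\in I}\|e^k\|^2\le\frac{K\gamma^2}{M\tau}+K\eta^2\le\Big(\frac KS+\frac{K_S}{\Lambda^2}\Big)\gamma^2.
\]
Choose $S$, and then $\Lambda$, so that the bracket is at most $1/4$. For $\tau\le\tau_0$ the error is then halved at some index $1\le k\le(S+2)/\tau$. Before that index it is at most $e^{K(S+2)}\gamma$, by \eqref{calm}. Restarting from $u^k$ and repeating the argument proves (i), with $c=\log2/(S+2)$.
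\end{proof}

We next compare the adjoint of an arbitrary control with the derivatives of $v$. For any initial condition and any control, set
\begin{gather*}
\Delta Y_s=Y_s-\nabla v(s,X_s),\qquad\Delta Z_s=Z_s-\nabla^2v(s,X_s)\sigma_s(X_s,u_s),\\
\EE_s=r_s(X_s,u_s)+|\Delta Y_s|+|\Delta Z_s|,\qquad\Gamma_t=\E_t\int_t^TG_s(X_s,u_s)ds.
\end{gather*}
Since $\partial_aG=\partial_aH(x,a,\nabla v,\nabla^2v\,\sigma)$, we have
\begin{equation}\label{FG}
|F(u)-\partial_aG(X,u)|\le K(|\Delta Y|+|\Delta Z|).
\end{equation}
By It\^o's formula,
\begin{equation}\label{verify}
\E_t\Big[\int_t^Tf_s(X_s,u_s)ds+g(X_T)\Big]=v(t,X_t)+\Gamma_t.
\end{equation}

The functions $G$, $\partial_aG$ and $r$ are H\"older continuous in $(t,x)$ with exponents $(\alpha/2,\alpha)$, uniformly in $a$. Take a grid of mesh $h$ on $[t,T]$. At each grid point $s$, choose a minimiser of $G_s(X_s,\cdot)$ by a Borel selection and hold it until the next grid point. This gives $\Gamma_t\le Kh^{\alpha/2}$ a.s. So any control can be continued after time $t$ with $\Gamma_t$ uniformly as small as we wish. In particular $\inf J=v(0,x_0)$, and a control is optimal exactly when $\Gamma_0=0$.

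\begin{lemma}\label{lem_delta}
There is $h_0\in(0,1]$ such that for every control, every $t$ and $0<h\le h_0\wedge(T-t)$, almost surely,
\begin{gather}
|\Delta Y_t|^2\le K\Gamma_t,\label{d1}\\
|\Delta Y_t|^2+\E_t\int_t^{t+h}|\Delta Z_s|^2ds\le K(\E_t\Gamma_{t+h}+h^{1+\alpha}),\label{d2}\\
\E_t\int_t^T\EE_s^2ds\le K\Gamma_t^{\alpha/(1+\alpha)}.\label{d3}
\end{gather}
\end{lemma}

\begin{proof}
Let $A\in\F_t$, and let $\zeta$ be bounded, $\F_t$-measurable and zero outside $A$. Run the same control from $X_t+\zeta$. Nothing changes outside $A$, so \eqref{verify} and \eqref{upper} give
\[
\E\big[v(t,X_t+\zeta)-v(t,X_t)-\ind_A\Gamma_t\big]\le J^{t,X_t+\zeta}(u)-J^{t,X_t}(u)\le\E[Y_t\cdot\zeta]+K\E|\zeta|^2.
\]
As $\nabla^2v$ is bounded, it follows that $\E[\ind_A\Gamma_t+\Delta Y_t\cdot\zeta+K|\zeta|^2]\ge0$. The choice $\zeta=-\ind_A\Delta Y_t/(2K)$ proves \eqref{d1}.

Let $P=\nabla^2v(t,X_t)$. Since $v\in C^{1+\alpha/2,2+\alpha}$ and $b,\sigma$ are bounded,
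\[
\nabla v(t+h,X_{t+h})=\nabla v(t,X_t)+\int_t^{t+h}P\sigma\,dW+\chi,\qquad\E_t|\chi|^2\le Kh^{1+\alpha}.
\]
Combining this with the adjoint equation gives
\[
\Delta Y_t+\int_t^{t+h}(Z-P\sigma)dW=\Delta Y_{t+h}+\chi+\int_t^{t+h}\partial_xH\,ds.
\]
Take $\E_t|\cdot|^2$ of both sides. The two terms on the left are orthogonal, and
\[
\E_t\int_t^{t+h}|Z-P\sigma-\Delta Z|^2ds\le Kh^{1+\alpha},\qquad\E_t\Big|\int_t^{t+h}\partial_xH\,ds\Big|^2\le Kh^2+Kh\,\E_t\int_t^{t+h}|\Delta Z|^2ds.
\]
For small $h$ the last term can be absorbed. Then \eqref{d1} at time $t+h$ gives \eqref{d2}.

Note that $\E_t\Gamma_s\le\Gamma_t\le K$ for $s\ge t$. Summing \eqref{d2} over a partition of $[t,T]$ gives $\E_t\int_t^T|\Delta Z|^2ds\le K(\Gamma_t/h+h^\alpha)$, a.s. for all rational $h\le h_0$. Optimising in $h$ bounds the $\Delta Z$ term in \eqref{d3}, and \eqref{d1} bounds the $\Delta Y$ term. For the remaining term, let $a'=\prox(a-\nu\partial_aG(a))$ with a small fixed $\nu\in(0,1]$. By \eqref{proj1} and the Lipschitz continuity of $\partial_aG$ in $a$,
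\[
0\le G(a')\le G(a)-|a'-a|^2/(2\nu).
\]
Hence $r^2\le KG$ by \eqref{proj2}, which completes the proof of \eqref{d3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_iff}]
It is clear that (i) implies (ii).

\textbf{(iii) implies (i).} The residual vanishes at every minimiser of $G_t(x,\cdot)$, so $\phi_t(x)$ is the unique minimiser. Taking $a=\phi_{t'}(x')$ in \eqref{eb}, and using $r_{t'}(x',a)=0$, we get
\begin{equation}\label{phireg}
|\phi_{t'}(x')-\phi_t(x)|\le\kappa\sup_{a\in U}|\partial_aG_{t'}(x',a)-\partial_aG_t(x,a)|.
\end{equation}
So $\phi$ is H\"older continuous with exponents $(\alpha/2,\alpha)$, and extends to $[0,T]\times\R^n$.

We first show that $v$ has one more derivative. Consider the equations
\begin{equation}\label{ypde}
(\partial_t+\A^\phi)y+\partial_xH_t\big(x,\phi,\nabla v,\nabla^2v\,\sigma_t(x,\phi)\big)=0,\qquad y(T,\cdot)=\nabla g.
\end{equation}
These are $n$ scalar linear uniformly parabolic equations with bounded H\"older coefficients and sources, and terminal data in $C^{2+\alpha}$. They have a solution $y\in C^{1+\alpha/2,2+\alpha}$ \citep[Theorem IV.5.1]{lsu}. For any control started from $(t,x)$, It\^o's formula gives
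\[
Y_t-y(t,x)=\E_t\int_t^T\big(\partial_xH_s(X_s,u_s,Y_s,Z_s)+(\partial_s+\A^{u_s})y(s,X_s)\big)ds.
\]
By \eqref{ypde} the integrand is bounded by $K(|u-\phi(X)|+|\Delta Y|+|\Delta Z|)$, which is at most $K\EE$ by \eqref{eb}. Choose controls with $\Gamma_t\to0$ uniformly. Then $Y_t\to y(t,x)$ by \eqref{d3}, and $Y_t\to\nabla v(t,x)$ by \eqref{d1}. Hence $\nabla v=y$. In particular $\partial_aG$ is Lipschitz in $x$, and so is $\phi$ by \eqref{phireg}.

The state equation with feedback $\phi$ therefore has a strong solution $X^*$. The control $u^*=\phi(X^*)$ has $\Gamma_0=0$, so it is optimal. For any $u\in\U$ put $e=u-\phi(X)$. Since $|u-u^*|\le|e|+K|X-X^*|$, Gronwall's inequality gives
\begin{equation}\label{ue}
\|u-u^*\|\le K\|e\|.
\end{equation}
We may now apply It\^o's formula to $\nabla v(s,X_s)$. By \eqref{ypde},
\[
d\Delta Y=-\chi\,ds+\Delta Z\,dW,\qquad\Delta Y_T=0,\qquad|\chi|\le K(|\Delta Y|+|\Delta Z|+|e|).
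\]
Let $\|e\|_\beta^2=\E\int_0^T\exp(\beta s)|e_s|^2ds$. It\^o's formula for $\exp(\beta s)|\Delta Y_s|^2$ and Young's inequality give
\[
\beta\|\Delta Y\|_\beta^2+\|\Delta Z\|_\beta^2\le\Big(K+\frac\beta2\Big)\|\Delta Y\|_\beta^2+\frac12\|\Delta Z\|_\beta^2+\frac K\beta\|e\|_\beta^2,
\]
with $K$ independent of $\beta$. So for all large $\beta$,
\begin{equation}\label{weighted}
\|\Delta Y\|_\beta+\|\Delta Z\|_\beta\le K\beta^{-1/2}\|e\|_\beta.
\end{equation}
For $u=u^*$ we have $e=0$, so $\Delta Y$ and $\Delta Z$ vanish. Thus $Z^*$ is bounded, and $u^*$ is stationary by \eqref{FG}. For general $u$, \eqref{eb} and \eqref{FG} give
\[
|e|\le\kappa|u-\prox(u-F(u))|+K(|\Delta Y|+|\Delta Z|).
\]
Take the norm $\|\cdot\|_\beta$, and fix $\beta$ so large that the last term is absorbed by \eqref{weighted}. Together with \eqref{ue} this proves \eqref{global}. Lemma \ref{lem_block} now gives (i).

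\textbf{(ii) implies (iii).} Here $K$ may also depend on $\tau$ and $N$. Start the method from any $u\in\U$, and let $\Delta Z$ and $\EE$ refer to $u$. Since $|Z|\le K+|\Delta Z|$ and $U$ is bounded, \eqref{stab} with $u$ as the primed control gives
\[
\|F(u^k)-F(u)\|\le K(\|u^k-u\|+\|\Delta Z\|).
\]
Also $\|u^1-u\|\le K\|\EE\|$, by \eqref{proj2} and \eqref{FG}. Therefore
\[
\|u^{k+1}-u\|\le\|u^{k+1}-u^1\|+\|u^1-u\|\le K\|u^k-u\|+K\|\EE\|.
\]
By induction and (ii),
\begin{equation}\label{nec}
\|u-u^*\|\le2\|u^N-u\|\le K\|\EE\|\qquad\text{for all }u\in\U.
\end{equation}

We test \eqref{nec} on spike variations of $u^*$. Fix $t\in(0,T)$, $x\in\R^n$ and $\eta>0$, and let $A=\{|X^*_t-x|<\eta\}$. An It\^o process with bounded coefficients and uniformly positive definite diffusion matrix has full support at positive times \citep[Theorem 3.1]{sv}, so $\p(A)>0$. For $a\in U$ and small $h$, let $u^{(a)}$ equal $u^*$ before time $t$ and outside $A$. On $A$, let it equal $a$ on $[t,t+h)$, and continue it so that $\Gamma_{t+h}^{\alpha/(1+\alpha)}\le h^2$.

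We estimate $\EE$ for this control. Outside $A$ we have $\Gamma_t=0$, because $u^*$ is optimal. So there $\Delta Y_t=0$ and $\EE=0$ on $[t,T]$, by Lemma \ref{lem_delta}. Three intervals remain.
\begin{itemize}
\item On $[t+h,T]$, estimate \eqref{d3} gives $\E\int\EE^2ds\le Kh^2\p(A)$.
\item On $[t,t+h]$ we have $\Gamma_s\le Kh$. So \eqref{d1} and \eqref{d2} give
\[
\E\Big[|\Delta Y_t|^2+\int_t^{t+h}(|\Delta Y|^2+|\Delta Z|^2)ds\Big]\le Kh^{1+\alpha}\p(A).
\]
Moreover $r_s(X_s,a)\le r_t(x,a)+K(\eta^\alpha+h^{\alpha/2}+|X_s-X_t|^\alpha)$ on $A$.
\item On $[0,t]$ the state and control are those of $u^*$, for which $\EE=0$ by \eqref{d3}. So $r=0$ and $(\Delta Y,\Delta Z)=(Y-Y^*,Z-Z^*)$. This pair solves a homogeneous linear BSDE with terminal value $\Delta Y_t$, and \eqref{bsde} gives $\E\int_0^t\EE^2ds\le Kh^{1+\alpha}\p(A)$.
\end{itemize}
Inserting these bounds into \eqref{nec}, we obtain
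\[
\|u^{(a)}-u^*\|\le K\sqrt{h\p(A)}\,\big(r_t(x,a)+\eta^\alpha+h^{\alpha/2}\big).
\]
Let $\phi_t(x)$ be any minimiser of $G_t(x,\cdot)$. Apply the same bound to $a'=\phi_t(x)$, for which $r_t(x,a')=0$. Since $\|u^{(a)}-u^{(a')}\|\ge\sqrt{h\p(A)}\,|a-a'|$, the triangle inequality gives
\[
|a-\phi_t(x)|\le K\big(r_t(x,a)+\eta^\alpha+h^{\alpha/2}\big).
\]
The constant does not depend on $t,x,a,\eta$ or $h$. Letting $h$ and $\eta$ tend to $0$ proves \eqref{eb}.
\end{proof}

\end{document}
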